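# How Much Convexification Does the Minty Vector Variational Inequality Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crespi, Ginchev and Rocca obtain a sufficient condition for weak efficiency by taking a convex hull in the Minty vector variational inequality. We study what remains when only combinations of $k$ points are tested. For polynomial problems with $l$ criteria and degree at most $d$, on a bounded convex set with more than one point, sufficiency holds exactly when $k\ge\min\{l,\lceil d/2\rceil\}$. For the Pareto order and criteria with bounded derivatives of order $s$, where $2\le s\le 2k+1$, we estimate the largest normalized margin by which a solution can be dominated. It has order $k^{-s}\min\{k,\sqrt{k\log(el/k)}\}$ if $l\ge 2k$, and order $k^{-s}\sqrt{l-k}$, up to logarithmic factors, if $k<l<2k$. Proper efficiency in the sense of Hurwicz requires $k\ge l$ already for quadratic problems in $l$ variables.

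## 1. Introduction

Let $K\subseteq\mathbb R^n$ be convex and let $f$ be a differentiable real function. A point $x^*\in K$ satisfying

$$MVI(f',K)\qquad\qquad f'(y)(y-x^*)\ge 0,\quad\forall y\in K,$$

minimizes $f$ over $K$, whether or not $f$ is convex. The situation changes for the problem

$$VP(f,K)\qquad\qquad v\text{-}\min f(x),\quad x\in K,$$

where $f$ takes values in $\mathbb R^l$, ordered by a cone $C$. Giannessi's vector inequality [10], in its weak form, asks that the set

$$\Theta(x^*):=\{f'(y)(y-x^*)\mid y\in K\}$$

miss $-\operatorname{int}C$. Crespi, Ginchev and Rocca [2, Example 1] give an oscillating function with two components to show that this does not imply weak efficiency. They restore the implication by replacing $\Theta(x^*)$ with its convex hull (see also [4]). Later work recovers the principle under generalized convexity. It holds for pseudoconvex objectives [3, 18], fails for quasiconvex ones [3], and has versions in set optimization [5, 6].

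We ask how far the convexification in [2] can be weakened. Testing only combinations of $k$ elements of $\Theta(x^*)$ gives a chain of inequalities, from Giannessi's at $k=1$ to the convexified one at $k=l$. We know of no earlier study of the intermediate levels.

For every $k<l$ and bounded $K$ with more than one point, we construct a polynomial of degree $2k+1$ for which every feasible point solves the inequality of level $k$, although some are strictly dominated. No smaller degree is possible.

We then measure the failure for the Pareto order. Suppose that the $s$-th derivatives of the criteria are bounded by $L$, with $2\le s\le 2k+1$, and that $x^*$ is a solution of level $k$. In units of $L\|y-x^*\|^s$, the largest amount by which a point $y$ can improve all criteria has the following order, with constants depending only on $s$.

| number of criteria | $l\le k$ | $l=k+1$ | $l=2k$ | $l\ge 2^k$ |
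|---|---|---|---|---|
| largest improvement | $0$ | $k^{-s}$ | $k^{-s+1/2}$ | $k^{-s+1}$ |

The upper bounds adapt the discrepancy approach to the approximate Carathéodory theorem of Reis and Rothvoss [16], who treat bounded sets of vectors without smoothness. The lower bounds use disjoint bumps, as in Bakhvalov's work on quadrature [1]. Their main difficulty is that the order detects errors of one sign only, while $l$ may exceed $k$ only slightly.

Sec. 2 defines the inequalities and settles the polynomial case. Sec. 3 proves the quantitative bounds. Sec. 4 concerns proper efficiency and scalarization.

## 2. Partial Convexification and Efficiency

Throughout, $K$ is nonempty and convex, and $f$ is differentiable on an open set containing $K$. The cone $C\subseteq\mathbb R^l$ is closed, convex and pointed, with nonempty interior, and $C^*$ is its positive polar. We write $\operatorname{cone}A$ for the convex cone generated by $A$, $e_j$ for the coordinate vectors, and $\mathbf 1$ for a vector of ones.

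A point $x^*\in K$ is *weakly efficient* if $f(K)-f(x^*)$ misses $-\operatorname{int}C$, and *efficient* if this set misses $-C\setminus\{0\}$. It is *properly efficient in the sense of Hurwicz* if $\operatorname{cl}\operatorname{cone}(f(K)-f(x^*))\cap(-C)=\{0\}$.

For an integer $k\ge1$ put

$$\Theta_k(x):=\Big\{\sum_{j=1}^k\alpha_j\theta_j\ \Big|\ \alpha_j\ge0,\ \theta_j\in\Theta(x)\Big\}.$$

**Definition 1.** *A point $x^*\in K$ is a weak solution of the Minty vector variational inequality of level $k$ when*

$$MVVI_k(f',K)\qquad\qquad \Theta_k(x^*)\cap(-\operatorname{int}C)=\emptyset .$$

*It is a strong solution when $\Theta_k(x^*)\cap(-C)=\{0\}$, and a proper solution when $\operatorname{cl}\Theta_k(x^*)\cap(-C)=\{0\}$.*

Proper solutions are strong, and strong solutions are weak. For $k=1$, weak and strong solutions are the usual ones. For $k\ge l$, Carathéodory's theorem gives $\Theta_k(x^*)=\operatorname{cone}\Theta(x^*)$. Weak and proper solutions are then the solutions of the inequalities $CMVVI$ and $CMVVI^P$ of [2], so the following is known.

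**Proposition 1.** [2, Theorems 1, 2 and 4] *If $k\ge l$, weak solutions of $MVVI_k(f',K)$ are weakly efficient, and proper solutions are properly efficient in the sense of Hurwicz. If $f$ is $C$-convex, weakly efficient points are weak solutions at every level.*

Failure at level one requires no oscillation.

*Example 1.* Let $C=\mathbb R^2_+$, $K=[-1,1]$ and $f(x)=(3x^2-x^3,\,-3x^2-x^3)$. The vector $f'(y)=3y\,(2-y,\,-2-y)$ either vanishes or has components of opposite signs. Hence every point of $K$ is a strong solution of level one. However, $f(x)-f(-x)=-2x^3\mathbf 1$, so no point of $[-1,0)$ is weakly efficient.

**Theorem 1.** *Let $f$ be a polynomial map of degree at most $d$, and let $k\ge\min\{l,\lceil d/2\rceil\}$. Then $f(K)-f(x^*)\subseteq\Theta_k(x^*)$ for every $x^*\in K$. In particular, weak solutions of $MVVI_k(f',K)$ are weakly efficient and strong solutions are efficient.*

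*Proof.* Fix $y\in K$ and put $p(t):=f'(x^*+t(y-x^*))(y-x^*)$. Then

$$f(y)-f(x^*)=\int_0^1p(t)\,dt,\qquad t\,p(t)\in\Theta(x^*)\quad(0<t\le1).\tag{1}$$

If $d\le2k$, the Gauss rule with $k$ nodes integrates $p$ exactly. Its nodes lie in $(0,1)$ and its weights are positive, so the integral belongs to $\Theta_k(x^*)$. If $k\ge l$, the set $\Theta_k(x^*)$ is convex and contains $p((0,1])$. A convex subset of $\mathbb R^l$ contains the mean of every boundedly supported probability measure carried by it, so it contains the integral. ∎

The next lemma lets us construct examples without reference to $C$.

**Lemma 1.** *Let $S\subseteq\mathbb R^l$ be a nonempty closed cone, not necessarily convex, and let $z\notin S$. There is an invertible linear map $T$ with $Tz\in-\operatorname{int}C$ and $TS\cap(-C)=\{0\}$.*

*Proof.* Choose $\lambda\in\operatorname{int}C^*$. The set $H=\{u\in C\mid\langle\lambda,u\rangle=1\}$ is a compact base of $C$. Choose $u_0\in H\cap\operatorname{int}C$ and an invertible linear map $Q$ with $Qu_0=-z$. For $\tau>0$, the map

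$$R_\tau u=\tau u+(1-\tau)\langle\lambda,u\rangle u_0$$

is invertible and fixes $u_0$. As $\tau\to0$, the set $-QR_\tau H$ shrinks uniformly to $z$, so it misses $S$ for small $\tau$. For such $\tau$, take $T=(QR_\tau)^{-1}$. ∎

**Theorem 2.** *Let $1\le k<l$, let $K$ be bounded, and let $\bar x\ne\bar y$ be points of $K$. There is a polynomial map $f:\mathbb R^n\to\mathbb R^l$ of degree $2k+1$ such that every point of $K$ is a proper solution of $MVVI_k(f',K)$, while $f(\bar y)-f(\bar x)\in-\operatorname{int}C$.*

*Proof.* Choose an affine function $h:\mathbb R^n\to\mathbb R$ with $h(\bar x)=-1$ and $h(\bar y)=1$, and choose $R$ with $h(K)\subseteq[-R,R]$. Let $P$ be the monic Legendre polynomial of degree $k$. Number the coordinates of $\mathbb R^l$ from $0$ to $l-1$, and set

$$g(x):=\int_{-1}^xP(t)\,(1,t,\dots,t^k,0,\dots,0)\,dt .$$

By orthogonality, the only nonzero coordinate of $z:=g(1)-g(-1)$ is $z_k=\int_{-1}^1P^2$. Thus $z$ lies outside the closed cone

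$$S:=\Big\{u\in\mathbb R^l\ \Big|\ |u_k|\le(1+R)^k\sum_{i<k}|u_i|\Big\}.$$

Let $t_1,\dots,t_k\in[-R,R]$ and write $\prod_j(t-t_j)=t^k+\sum_{i<k}c_it^i$. Then $|c_i|\le(1+R)^k$, and each vector $u=g'(t_j)$ satisfies $u_k+\sum_{i<k}c_iu_i=0$. Hence the linear span of $g'(t_1),\dots,g'(t_k)$ is contained in $S$.

Take $T$ from Lemma 1 and put $f=T\circ g\circ h$. Since

$$f'(y)(y-x)=(h(y)-h(x))\,Tg'(h(y)),$$

we have $\operatorname{cl}\Theta_k(x)\subseteq TS$ for every $x\in K$. Finally, $f(\bar y)-f(\bar x)=Tz$. ∎

**Corollary 1.** *Let $K$ be bounded with more than one point, and let $d\ge1$. Weak solutions of level $k$ are weakly efficient for all polynomial maps into $\mathbb R^l$ of degree at most $d$ if and only if $k\ge\min\{l,\lceil d/2\rceil\}$.*

*Remark 1.* The threshold depends on neither $C$ nor $K$. In particular, there is no ordering cone for which the first assertion of Proposition 1 extends to level $l-1\ge 1$.

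## 3. Approximate Efficiency

In this section $C=\mathbb R^l_+$ and $s\ge2$ is an integer. We write $a\lesssim b$ when $a\le cb$ for a constant $c$ depending only on $s$, and $a\asymp b$ when also $b\lesssim a$. The constants are absolute in statements not involving $s$.

**Definition 2.** *Let $E_s(k,l)$ be the supremum of*

$$\min_{1\le i\le l}\big(f_i(x^*)-f_i(y)\big)$$

*over all dimensions $n$, convex sets $K\subseteq\mathbb R^n$, maps $f$ that are $s$ times continuously differentiable near $K$, weak solutions $x^*$ of $MVVI_k(f',K)$, and points $y\in K$ such that*

$$\Big|\frac{d^s}{dt^s}f_i(x^*+t(y-x^*))\Big|\le1,\qquad 0\le t\le1,\quad i=1,\dots,l.$$

Thus, if the $s$-th derivatives of the criteria have norm at most $L>0$, no point $y\ne x^*$ improves all criteria at a weak solution by more than $E_s(k,l)L\|y-x^*\|^s$. Repeating a criterion shows that $E_s(k,l)$ is nondecreasing in $l$.

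**Theorem 3.** *The following statements hold.*

i) *If $k\ge l$, then $E_s(k,l)=0$.*

ii) *If $k<l$ and $s>2k+1$, then $E_s(k,l)=+\infty$.*

iii) *If $l\ge2k$ and $s\le2k+1$, then*
$$E_s(k,l)\asymp k^{-s}\min\Big\{k,\sqrt{k\log(el/k)}\Big\}.$$

iv) *If $k<l\le2k$ and $s\le2k+1$, then, with $r=l-k$ and $\Lambda=\log(el/r)$,*
$$k^{-s}\max\big\{1,\sqrt r/\Lambda^{2}\big\}\ \lesssim\ E_s(k,l)\ \lesssim\ k^{-s}\min\big\{r,\sqrt{r\Lambda}\big\}.$$

*The lower bounds are realized by infinitely differentiable maps on $K=[0,1]$ for which every point of $K$ is a weak solution of level $k$.*

The proof uses two known results. The first combines Spencer's theorem [17] (see also [16, Theorem 3]) with the rounding theorem of Lovász, Spencer and Vesztergombi [14].

**Proposition 2.** *Let $a_1,\dots,a_m\in[-1,1]^l$, where $m\le l$, and let $\xi\in[0,1]^m$. There is $\chi\in\{0,1\}^m$ such that*
$$\Big\|\sum_j(\chi_j-\xi_j)a_j\Big\|_\infty\lesssim\sqrt{m\log(el/m)}.$$

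The second is the theorem of Kashin [11] and Garnaev–Gluskin [9], in its probabilistic form (see [8, Chaps. 9 and 10], applied to the kernel of a Gaussian matrix).

**Proposition 3.** *There is an absolute constant $c_0$ with the following property. For $1\le m<D$, a uniformly distributed subspace $Z\subseteq\mathbb R^D$ of codimension $m$ satisfies, with probability at least $9/10$,*
$$\|z\|_2\le c_0\sqrt{\log(eD/m)/m}\ \|z\|_1,\qquad\forall z\in Z.$$

We first prepare the upper bounds. Put

$$\varphi(m):=\min\big\{m,\sqrt{m\log(el/m)}\big\},\qquad1\le m\le l.$$

Then $\varphi\ge1$, $\varphi$ is nondecreasing, and $\varphi(m)/m$ is nonincreasing. The next lemma removes atoms by preserving moments locally, as in recombination [12], and coordinates the removals through Proposition 2.

**Lemma 2.** *Let $p:[0,1]\to\mathbb R^l$ be $s-1$ times continuously differentiable, with $|p_i^{(s-1)}|\le1$ for all $i$. Let $\mu$ be a probability measure supported on exactly $N\le l$ points of $[0,1]$, and let $m$ be an integer with $1\le m\le N/(2s)$. There is a probability measure $\mu'$ on at most $N-m$ of these points such that*
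$$\Big\|\int p\,d\mu'-\int p\,d\mu\Big\|_\infty\lesssim N^{-s}\varphi(m).$$

*Proof.* Form $g=\lfloor N/s\rfloor$ disjoint groups of $s$ consecutive atoms. Then $g\ge2m$ and $g\ge N/(2s)$. The masses of the groups sum to at most one, and so do their diameters. Hence at least $g/2$ groups have both mass and diameter at most $4/g$. Select $m$ of these, and let $\mu_j$ be the restriction of $\mu$ to the $j$-th one.

Consider the nonnegative measures on this group whose moments of orders $0,\dots,s-2$ equal those of $\mu_j$. These are $s-1$ independent conditions on $s$ weights, and one of them fixes the mass. The measures therefore form a segment, and each endpoint $\nu_j^0,\nu_j^1$ vanishes at some point of the group. Write $\mu_j=(1-\xi_j)\nu_j^0+\xi_j\nu_j^1$ and $a_j=\int p\,d(\nu_j^1-\nu_j^0)$. Subtracting the Taylor polynomial of $p$ of degree $s-2$ at a point of the group gives

$$\|a_j\|_\infty\le2\,(4/g)(4/g)^{s-1}\lesssim N^{-s}.$$

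By Proposition 2 and the triangle inequality, some $\chi\in\{0,1\}^m$ satisfies $\|\sum_j(\chi_j-\xi_j)a_j\|_\infty\lesssim N^{-s}\varphi(m)$. Replace each $\mu_j$ by $\nu_j^{\chi_j}$. ∎

The lower bounds reduce to a question about matrices. For $\beta\in\mathbb R^N$, let $\bar\beta$ be the mean of its coordinates. Call $\beta$ *$k$-sparse* if it has at most $k$ nonzero coordinates.

**Lemma 3.** *Let $A$ be a matrix with at most $l$ rows, $N$ columns and entries in $[-1,1]$. Suppose that, for some $\delta>0$,*

$$\max_i\big(A(\beta-\bar\beta\mathbf 1)\big)_i\ge\delta\bar\beta\qquad\text{for all $k$-sparse }\beta\in\mathbb R^N.\tag{2}$$

*Then $E_s(k,l)\gtrsim\delta N^{-s}$. This bound is realized by an infinitely differentiable map on $[0,1]$ for which every point is a weak solution of level $k$.*

*Proof.* Repeating rows, assume that $A$ has $l$ rows. Define a matrix $B$ by

$$B\beta=A(\beta-\bar\beta\mathbf 1)-\delta\bar\beta\mathbf 1 .$$

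Then $B\mathbf 1=-\delta\mathbf 1$, and (2) says that $B\beta\notin-\operatorname{int}\mathbb R^l_+$ for $k$-sparse $\beta$. Taking $\beta=e_1$ in (2) gives $\delta/N\le2$, so $|B_{ij}|\le4$.

Fix an infinitely differentiable function $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$f(x):=\kappa\sum_{j=1}^N\psi(Nx-j+1)\,Be_j,\qquad\kappa:=\big(4N^s\|\psi^{(s)}\|_\infty\big)^{-1}.$$

At each point, at most one summand has a nonzero derivative of positive order. Hence $|f_i^{(s)}|\le1$, and each $f'(y)$ is a multiple of a single column of $B$. For every $x\in[0,1]$, each element of $\Theta_k(x)$ is therefore of the form $B\beta$ with $\beta$ $k$-sparse. So every $x$ is a weak solution. Finally, $f(0)-f(1)=\kappa\delta\mathbf 1$. ∎

We need bounded matrices with few more rows than columns. The following construction uses one group of $m$ spare dimensions to make the columns of an orthogonal matrix uniformly small. It uses a second group to do the same for the vectors against which they are tested. Each correction is a Kashin representation in the spirit of [15]. When $m$ is proportional to $N$, the conclusion also follows from the results on random sign matrices in [13]. We need all $m\le N$.

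**Lemma 4.** *Let $1\le m\le N$, $D=N+2m$ and $\Gamma=\log(eD/m)$. There is a $D\times N$ matrix $G$ with entries in $[-1,1]$ such that*

$$\frac1D\|Gv\|_1\gtrsim\frac{\sqrt m}{\Gamma^2}\,|\sigma|$$

*whenever at least $m$ coordinates of $v\in\mathbb R^N$ equal the same number $\sigma$.*

*Proof.* Take a Haar distributed orthogonal matrix of order $D$. Let $u_1,\dots,u_N$ be its first $N$ columns, let $V$ be the span of the next $m$, and let $W$ be the span of the last $m$. For $J\subseteq\{1,\dots,N\}$ with $|J|=m$, put $u_J=m^{-1/2}\sum_{j\in J}u_j$. For $h\in\mathbb R^D$, put

$$[h]:=\max_{|I|=m}\Big(\frac1m\sum_{i\in I}h_i^2\Big)^{1/2}.$$

Let $\theta$ be uniform on the unit sphere. A standard Gaussian vector can be written as $R\theta$, with $R$ independent of $\theta$ and $\mathbb ER^2=D$. For $|I|=m$, Jensen's inequality gives

$$\mathbb E\exp\Big(\frac D4\sum_{i\in I}\theta_i^2\Big)\le\mathbb E\exp\Big(\frac{R^2}4\sum_{i\in I}\theta_i^2\Big)=2^{m/2}.$$

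By Markov's inequality and $\binom Dm\le e^{m\Gamma}$,

$$\mathbb P\big([\theta]^2>20\Gamma/D\big)\le2^{m/2}e^{-4m\Gamma}.$$

Each of the vectors $u_j$ and $u_J$ is uniform on the sphere, and there are at most $N+\binom Nm\le2e^{m\Gamma}$ of them. Outside an event of probability at most $2(\sqrt2\,e^{-3})^m<1/5$, we therefore have

$$[u_j],\,[u_J]\le\sqrt{20\Gamma/D}\qquad\text{for all }j\text{ and }J.\tag{3}$$

With probability at least $4/5$, both $V^\perp$ and $W^\perp$ satisfy the inequality of Proposition 3. Fix an orthogonal matrix for which this and (3) hold.

Separating the $m$ coordinates of $h$ of largest absolute value from the others gives

$$|\langle h,z\rangle|\le[h]\big(\sqrt m\|z\|_2+\|z\|_1\big).$$

Hence, by duality,

$$\min_{a\in h+V}\|a\|_\infty=\max\{\langle h,z\rangle\mid z\in V^\perp,\ \|z\|_1\le1\}\le(1+c_0\sqrt\Gamma)\,[h],$$

and the same holds for $W$. By (3), there are vectors $a_j\in u_j+V$ and $b_J\in u_J+W$ whose maximum norms are at most

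$$\rho:=(1+c_0\sqrt\Gamma)\sqrt{20\Gamma/D}\lesssim\Gamma/\sqrt D .$$

The spaces $V$, $W$ and $\operatorname{span}\{u_1,\dots,u_N\}$ are mutually orthogonal. Thus $\langle b_J,a_j\rangle=\langle u_J,u_j\rangle$, which equals $m^{-1/2}$ for $j\in J$ and $0$ otherwise.

Let $G$ have columns $a_j/\rho$. If $v_j=\sigma$ for all $j\in J$, then

$$\rho\|Gv\|_1\ge|\langle b_J,Gv\rangle|=\sqrt m\,|\sigma|/\rho .$$

Since $\rho^2\lesssim\Gamma^2/D$, the lemma follows. ∎

*Proof of Theorem 3.* Statement i) follows from Proposition 1. For ii), take the polynomial of Theorem 2 on $[0,1]$. Its $s$-th derivative vanishes, so it can be multiplied by an arbitrarily large constant. From now on, assume $k<l$ and $s\le2k+1$.

*Upper bounds.* Let $f,x^*,y$ be as in Definition 2, and let $p$ be as in (1). Then $|p_i^{(s-1)}|\le1$. It suffices to find a probability measure $\mu$ on at most $k$ points of $[0,1]$ with

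$$\varepsilon:=\Big\|\int p\,d\mu-\int_0^1p(t)\,dt\Big\|_\infty\lesssim k^{-s}\varphi(\min\{k,l-k\}).\tag{4}$$

Indeed, suppose that $f_i(x^*)-f_i(y)>\varepsilon$ for all $i$. Then $\int p\,d\mu\in-\operatorname{int}\mathbb R^l_+$. This remains true after moving a possible atom at $0$ slightly to the right. By (1), the resulting vector lies in $\Theta_k(x^*)$, a contradiction.

If $k<2s$, take the Gauss rule with $k$ nodes. It is exact in degree $s-2\le2k-1$, so Taylor's formula gives $\varepsilon\le2$. This proves (4), since $k$ is bounded in terms of $s$.

Let $k\ge2s$. By Fenchel's theorem [7], every point in the convex hull of a compact connected subset of $\mathbb R^l$ is a convex combination of at most $l$ of its points. We can thus start with a probability measure on at most $l$ points that integrates $p$ exactly. As long as its number $N$ of atoms exceeds $k$, apply Lemma 2 with

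$$m=\min\{N-k,\lfloor N/(2s)\rfloor\}.$$

Let $N_j$ and $m_j$ be the successive values used. Every step except possibly the last removes at least $N_j/(4s)$ atoms. The numbers $N_j$ therefore decrease geometrically, and all exceed $k$. Hence $\sum_jN_j^{1-s}\lesssim k^{1-s}$ and $\sum_jN_j^{-s}\lesssim k^{-s}$.

The total error satisfies $\varepsilon\lesssim\sum_jN_j^{-s}\varphi(m_j)$. If $l\le2k$, use $\varphi(m_j)\le\varphi(l-k)$. If $l>2k$, use $\varphi(m_j)\le\varphi(N_j)\le N_j\varphi(k)/k$. In both cases (4) follows.

*Lower bound in* iv). First take $N=k+1$ and $A=-I$. Every $k$-sparse vector has a zero coordinate, so (2) holds with $\delta=1$. Lemma 3 gives $E_s(k,l)\gtrsim k^{-s}$. This also settles the case $r\le3$.

For $r\ge4$, put $m=\lfloor(r-1)/3\rfloor\ge r/6$ and $N=k+m\le2k$. Take $G$ from Lemma 4. Here $D=k+3m\le l-1$ and $\Gamma\le3\Lambda$. Form $A$ by appending to $G$ the negative of the average of its rows.

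Given $v\in\mathbb R^N$, put $z=Gv$ and $\gamma=\max_i(Av)_i$. Then $z_i\le\gamma$ for all $i$ and $-\sum_iz_i\le D\gamma$. These inequalities imply $\gamma\ge0$ and

$$\|z\|_1=2\sum_i\max\{z_i,0\}-\sum_iz_i\le3D\gamma .$$

If $\beta$ is $k$-sparse, at least $N-k=m$ coordinates of $v=\beta-\bar\beta\mathbf 1$ equal $-\bar\beta$. Lemma 4 now gives (2) with $\delta\gtrsim\sqrt r/\Lambda^2$, and Lemma 3 gives the bound.

*Lower bound in* iii). For $2k\le l<30k$, use iv) with $2k$ criteria and repeat a criterion as needed. For $l\ge30k$, put

$$b=\min\big\{k,\lfloor\log_2(l/(15k))\rfloor\big\},\qquad q=\lceil4k/b\rceil,\qquad N=qb .$$

Then $4k\le N\le5k$ and $b\gtrsim\min\{k,\log(el/k)\}$. Take $G$ from Lemma 4 with $q$ columns and $m=\lceil q/2\rceil$. It has $D\le3q$ rows, and $\Gamma\le\log(4e)$.

Split $v\in\mathbb R^N$ into blocks $v^1,\dots,v^b\in\mathbb R^q$, and define $A$ by

$$(Av)_{i,\omega}=\sum_{j=1}^b\omega_j\,(Gv^j)_i,\qquad1\le i\le D,\quad\omega\in\{-1,1\}^b .$$

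Its entries lie in $[-1,1]$, and it has $D2^b\le15k\,2^b\le l$ rows. Maximizing over $\omega$ and averaging over $i$ gives

$$\max_{i,\omega}(Av)_{i,\omega}\ge\frac1D\sum_{j=1}^b\|Gv^j\|_1 .$$

Let $\beta$ be $k$-sparse and $v=\beta-\bar\beta\mathbf 1$. At most $2k/q\le b/2$ blocks of $\beta$ have more than $q/2$ nonzero coordinates. In each remaining block, at least $m$ coordinates of $v$ equal $-\bar\beta$. By Lemma 4, (2) holds with

$$\delta\gtrsim b\sqrt q\gtrsim\sqrt{kb}\gtrsim\varphi(k).$$

Lemma 3 completes the proof. ∎

*Remark 2.* The bounds in iv) have the same order when $l-k$ is bounded. They also have the same order when $l\ge(1+\eta)k$ for a fixed $\eta>0$, with constants depending on $\eta$ as well. Between these ranges their ratio is at most of order $\Lambda^{5/2}$. We have not determined the exact logarithmic factor there.

## 4. Remarks on Proper Efficiency and Scalarization

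By Theorem 1, level one suffices for efficiency in quadratic problems. One might expect a similar saving in two other results of [2]: Hurwicz proper efficiency, and the existence of a nonzero $\lambda\in C^*$ for which the solution satisfies $MVI(\lambda^\top f',K)$. There is no such saving.

**Theorem 4.** *Let $l\ge2$ and $K=[0,1]^l$, and let $C$ be any cone as in Sec. 2. There is a homogeneous quadratic map $f:\mathbb R^l\to\mathbb R^l$ such that:*

i) *the origin is a proper solution of $MVVI_{l-1}(f',K)$;*

ii) *the origin is not properly efficient in the sense of Hurwicz;*

iii) *there is no nonzero $\lambda\in C^*$ for which the origin minimizes $\lambda^\top f$ over $K$ or solves $MVI(\lambda^\top f',K)$.*

*Proof.* Put $g_i(x)=x_i\big(x_i-\sum_{j\ne i}x_j\big)$. On $K$, the inequality $g_i(x)>0$ forces $x_i>x_j$ for all $j\ne i$. Thus $g(x)$ has at most one positive coordinate. Every nonnegative combination of $l-1$ values of $g$ on $K$ therefore lies in the closed cone $S=\{u\mid\min_iu_i\le0\}$. On the other hand, $z:=\sum_jg(e_j)=\mathbf 1\notin S$.

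Take $T$ from Lemma 1 and put $f=Tg$. Since $f'(y)y=2f(y)$, we have $\operatorname{cl}\Theta_{l-1}(0)\subseteq TS$, which gives i). Since $f(0)=0$ and $\sum_jf(e_j)=Tz\in-\operatorname{int}C$, statement ii) follows. For each nonzero $\lambda\in C^*$, the same relation gives an index $j$ with $\lambda^\top f(e_j)<0$. Then also $\lambda^\top f'(e_j)e_j<0$, which proves iii). ∎

*Remark 3.* The origin in Theorem 4 is efficient by Theorem 1. The degree cannot be lowered, because for affine $f$ the set $\Theta(x^*)$ is convex and all levels coincide.
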